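\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{obs}{Observation}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\D}{\mathrm{D}}

\begin{document}

\title{Comparison of Deterministic Oracles\\ through a Single Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a finite model with a full-support common prior, \citet{LLW2026} prove that one deterministic oracle dominates another exactly when it is jointly more informative. We give a short proof of their theorem. Each player names an event $E$ and receives $1/\sqrt{\mu(E)}$ if it occurs, where $\mu$ is the prior. A one-line inequality shows that she names precisely the set of states she considers possible, so the unique equilibrium outcome displays everyone's information. The same game serves for all oracles, all deterministic signaling strategies, and all private partitions.
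\end{abstract}

\bigskip
\noindent\emph{JEL} codes: C72, D82, D83.

\section{Introduction}

Suppose that two rating agencies address the same investors. Neither agency knows everything, and each investor already knows something. An announcement that is news to one investor may be redundant for another, so agencies with different knowledge may still be able to move the market in the same ways. When can one of them reproduce whatever the other can bring about?

\citet{LLW2026}, henceforth LLW, answer this question for providers of public information, called \emph{oracles}, that do not randomize. Their main result, Theorem~1 in their paper, equates two orders. The first, \emph{dominance}, asks that one oracle be able to reproduce the other's equilibrium outcomes in all games. The second, being \emph{jointly more informative}, asks that it be able to reproduce the information with which the other leaves the players. The substance of the theorem is that different information must show up in the outcomes of some game.

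LLW establish this by comparing expected payoffs. They fix a signaling strategy to be matched and tailor a game to it. A player's actions are the permutations of the atoms of her target partition. She is rewarded according to the rank of the true state, and suffers an exponentially large penalty if she picks the wrong atom. The value of this problem is then analyzed three times: for the target partition, for its strict refinements, and for all remaining partitions.

The proof in this note compares actions instead. An outcome records what each player does in each state, so it is enough to have her announce her information. One game, defined without reference to the oracles or to the private partitions, makes this announcement her only optimal action. The proof needs no permutations, no penalty, no comparison of values across partitions, and no division into cases. Its only estimate is that $\mu(B\cap E)$ is at most $\mu(B)$ and at most $\mu(E)$. It yields the full theorem, together with the inclusion and disjointness statements that LLW record after it.

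\subsection{Relation to literature}

The model, the two orders, and their equivalence are due to LLW, whose work carries the comparison of experiments of \citet{Blackwell1951} over to oracles; see also \citet{LLW2025}, which covers stochastic signaling as well. We use none of their results, and we do not revisit their matching criterion or their theorem on common knowledge components. Related comparisons of fixed information structures, through the equilibrium distributions they induce, appear in \citet{Gossner2000} and \citet{LRS2013}.

Paying players to report their beliefs is an established way of telling information structures apart; see \citet{Gossner2000}, \citet{DFM2006}, and \citet{BM2016}.\footnote{To our recollection, the work of Lagziel, Lehrer, and Wang on stochastic oracles also uses belief-reporting games and scoring rules. The comparison of proofs above is with \citet{LLW2026}.} Our payoff function is not new either. It is the classical spherical scoring rule $f(\omega)/\|f\|_{L^2(\mu)}$, surveyed by \citet{GR2007}, restricted to the densities $f=\mathbf{1}_E/\mu(E)$. What we add is its application to this theorem. With deterministic signals every posterior is the prior conditioned on an event, so a fixed finite set of reports covers all posteriors, and the optimality of a truthful report can be checked directly.

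\section{The model}

Fix a finite set of players $N=\{1,\dots,n\}$, a non-empty finite set of states $\Omega$, and a common prior $\mu$ with $\mu(\omega)>0$ for all $\omega$, as in LLW. The private information of player $i$ is a partition $\Pi_i$ of $\Omega$. For partitions $P$ and $Q$, we write $P(\omega)$ for the atom of $P$ that contains $\omega$, and $P\vee Q$ for the partition given by $(P\vee Q)(\omega)=P(\omega)\cap Q(\omega)$. A \emph{game} $G$ specifies non-empty finite action sets $A_i$ and payoffs $u_i:\Omega\times A\to\mathbb{R}$, where $A=\prod_iA_i$.

An oracle is described by a partition $F$ of $\Omega$. A \emph{deterministic signaling strategy} $\tau$, or simply a \emph{strategy} of the oracle, attaches a public signal to each atom of $F$. We identify $\tau$ with the coarsening of $F$ that groups together the states with the same signal.

In the guided game $G(\tau)$, the strategy $\tau$ is commonly known and $\omega$ is drawn from $\mu$. Player $i$ learns the atom $(\Pi_i\vee\tau)(\omega)$ and then chooses an action, possibly at random. A profile of the players' strategies induces an \emph{outcome}, namely a distribution on $\Omega\times A$. The set of Nash equilibrium outcomes is denoted by $\D(G(\tau))$.

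\subsection{Dominance}

Consider two oracles with partitions $F_1$ and $F_2$. Throughout, $\tau_j$ denotes a deterministic strategy of Oracle~$j$.

\begin{definition}[LLW]\label{def:dominance}
Oracle~1 \emph{dominates} Oracle~2 if to each $\tau_2$ there corresponds a $\tau_1$ satisfying $\D(G(\tau_1))=\D(G(\tau_2))$ in all games $G$.
\end{definition}

\section{Ordering oracles through a single game}

The second order refers to information alone.

\begin{definition}[LLW]\label{def:jmi}
The strategies $\tau_1$ and $\tau_2$ \emph{match} if $\Pi_i\vee\tau_1=\Pi_i\vee\tau_2$ for all $i\in N$. Oracle~1 is \emph{jointly more informative} (JMI) than Oracle~2 if each $\tau_2$ is matched by some $\tau_1$.
\end{definition}

The link between the two definitions is the \emph{reporting game} $G^*$. Each player chooses a non-empty event $E_i\subseteq\Omega$, and her payoff is
\begin{equation}\label{eq:game}
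u_i(\omega,E_1,\dots,E_n)=\frac{\mathbf{1}_{E_i}(\omega)}{\sqrt{\mu(E_i)}}.
\end{equation}
Including a state that she has ruled out lowers her prize without improving her chance of winning. Omitting a possible state raises the prize, but the square root makes this gain too small to compensate for the lost chance. She therefore reports her atom.

\begin{example}[Reading information from reports]
Take the three-state structure in Example~2 of LLW:
\[
\begin{aligned}
\Pi_1&=\{\{\omega_1,\omega_2\},\{\omega_3\}\}, &\qquad F_1&=\{\{\omega_1,\omega_3\},\{\omega_2\}\},\\
\Pi_2&=\{\{\omega_1\},\{\omega_2,\omega_3\}\}, & F_2&=\{\{\omega_1,\omega_2\},\{\omega_3\}\}.
\end{aligned}
\]
If Oracle~2 reveals all it knows, the reports at $\omega_2$ are $(\{\omega_1,\omega_2\},\{\omega_2\})$. Oracle~1 can only stay silent, which gives $(\{\omega_1,\omega_2\},\{\omega_2,\omega_3\})$, or reveal all it knows, which gives $(\{\omega_2\},\{\omega_2\})$. The actions at this one state show that Oracle~1 does not dominate Oracle~2.
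\end{example}

\subsection{The characterization}

The first assertion below is Theorem~1 of LLW. The second says that the reporting game alone decides the comparison.\footnote{All proofs appear in the Appendix.}

\begin{theorem}\label{thm:main}
With deterministic signaling, Oracle~1 dominates Oracle~2 exactly when it is JMI than Oracle~2. Moreover, $\D(G^*(\tau))$ is a singleton for every $\tau$, and $\D(G^*(\tau_1))=\D(G^*(\tau_2))$ exactly when $\tau_1$ and $\tau_2$ match.
\end{theorem}

Distinct singletons are disjoint, so strategies that do not match have no equilibrium outcome of $G^*$ in common. The characterization therefore remains valid if Definition~\ref{def:dominance} requires only $\D(G(\tau_2))\subseteq\D(G(\tau_1))$, as LLW also observe. Since only one game is used, it also remains valid if $\tau_1$ may be chosen after $G$.

\subsection{Two variants of the reporting game}

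This subsection clarifies the role of the payoffs in \eqref{eq:game}; the proof of Theorem~\ref{thm:main} does not depend on it. First, a reader who wants only the equivalence of Definitions~\ref{def:dominance} and~\ref{def:jmi} can dispense with incentives altogether.

\begin{obs}\label{obs:zero}
Let $G^0$ have the action sets of $G^*$ and payoffs that are identically zero. If $\D(G^0(\tau_1))=\D(G^0(\tau_2))$, then $\tau_1$ and $\tau_2$ match.
\end{obs}

In $G^0$, finer information only enlarges the set of outcomes, so this game cannot deliver the inclusion version. That is what the incentives in $G^*$ are for.

Second, the construction of LLW separates the target strategy from all non-matching ones even when only expected payoffs are observed. A small perturbation of $G^*$ has this property for all targets at once.

\begin{proposition}\label{prop:payoffs}
There is a game, depending only on $N$, $\Omega$, and $\mu$, in which every deterministic signaling strategy yields a unique profile of equilibrium expected payoffs, and two such strategies yield the same profile exactly when they match.
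\end{proposition}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
In $G^*(\tau)$, a player who learns the atom $B$ and reports $E$ expects to receive
\begin{equation}\label{eq:key}
\frac{\mu(B\cap E)}{\mu(B)\sqrt{\mu(E)}}\;\le\;\frac{1}{\sqrt{\mu(B)}},
\end{equation}
whatever the others do. The inequality follows by multiplying $\mu(B\cap E)\le\mu(B)$ and $\mu(B\cap E)\le\mu(E)$ and taking square roots. It is an equality exactly when both of these are, which by full support means $E=B$.

Every atom has positive probability, so the equilibria are precisely the profiles in which each player always reports her atom. The unique equilibrium outcome thus puts mass $\mu(\omega)>0$ on
\[
\bigl(\omega,\ (\Pi_1\vee\tau)(\omega),\ \dots,\ (\Pi_n\vee\tau)(\omega)\bigr)
\]
for each $\omega\in\Omega$. Two strategies give the same such distribution exactly when they match. This proves the second assertion, and shows that dominance implies JMI.

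Conversely, if $\tau_1$ and $\tau_2$ match, then for every $G$ the games $G(\tau_1)$ and $G(\tau_2)$ have the same prior, information, actions, and payoffs, and hence the same equilibrium outcomes. Thus JMI implies dominance.
\end{proof}

\subsection{Proof of Observation~\ref{obs:zero}}

\begin{proof}
With zero payoffs, every profile is an equilibrium. The outcome in which each player $i$ reports $(\Pi_i\vee\tau_2)(\omega)$ at each state $\omega$ therefore belongs to $\D(G^0(\tau_2))=\D(G^0(\tau_1))$. Under $\tau_1$, player $i$ uses the same mixed action throughout each atom of $\Pi_i\vee\tau_1$. By full support, $(\Pi_i\vee\tau_2)(\omega)$ is then constant on each such atom, so $\Pi_i\vee\tau_1$ refines $\Pi_i\vee\tau_2$. By symmetry, the two partitions are equal.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:payoffs}}

\begin{proof}
Given a real vector $\varepsilon=(\varepsilon_E)_{\varnothing\ne E\subseteq\Omega}$, modify $G^*$ by paying an additional $\varepsilon_E/\mu(E)$ to any player who reports $E$. Inequality~\eqref{eq:key} is strict for each of the finitely many pairs of non-empty events $E\ne B$. Hence there is an open ball around $0$ such that, for every $\varepsilon$ in it, reporting $B$ remains uniquely optimal for a player who learns $B$. A player whose updated partition is $P$ then has the equilibrium expected payoff
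\[
V_\varepsilon(P)=\sum_{B\in P}\Bigl(\sqrt{\mu(B)}+\varepsilon_B\Bigr).
\]
If $P\ne Q$, some atom of $P$ is not an atom of $Q$, so the equation $V_\varepsilon(P)=V_\varepsilon(Q)$ confines $\varepsilon$ to an affine hyperplane. There are finitely many pairs of partitions of $\Omega$, and finitely many hyperplanes cannot cover an open ball. For any $\varepsilon$ in the ball that avoids them all, $V_\varepsilon$ is one-to-one. Two strategies then yield the same payoff profile exactly when they give every player the same partition.
\end{proof}

\end{document}
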